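# Partitioning with Score Based Compatibilities under a Happiness Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that users must be divided into groups of size $k$, and that the compatibility of two users is the product of their scores. Rajkumar, Mukherjee and Tulabandhula showed that homophilous grouping maximizes two average objectives, while heterophilous grouping maximizes the happiness of the worst pair. We ask how to maximize the averages when every pair is guaranteed a given *floor* of happiness. For the average of minimums, we give an $O(n\log n)$ greedy algorithm that is optimal at every floor. For the average of averages, we show that the problem is NP-hard. It is hard even to choose the best partition among those that are optimal for the worst pair, although each objective alone is optimized by sorting. We complement this with an approximation scheme that respects the floor exactly. Finally, we show that optimal partitions have a restricted nested structure, which gives an exact quasi-polynomial algorithm for every fixed $k$.

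## 1 Introduction

A teacher forming study groups usually has two goals. The class should do well on average, and no two students should be placed together if they cannot work with each other. The same tension arises when a platform assigns passengers to shared rides or a firm assigns employees to teams.

Rajkumar, Mukherjee and Tulabandhula [17] studied these goals separately, in a model where user $i$ has a score $s_i$ and the pair $i,j$ has compatibility $s_is_j$. The *homophilous* partition, which cuts the sorted list into consecutive blocks, maximizes the average of averages (AoA) and the average of minimums (AoM). The *heterophilous* partition, which puts the lowest user with the $k-1$ highest and repeats, maximizes the minimum of minimums (MoM).

In this work we ask what lies between these two partitions: *which partition is best on average among those whose MoM value is at least $\tau$?* Without a floor, the two averages have a common optimal solution. We will see that with a floor they differ even in complexity.

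**Our Contributions**

- We give a greedy algorithm that maximizes AoM at every floor and for every $k$. It yields the entire trade-off curve between AoM and MoM (Theorem 3).
- We show that the same algorithm is nearly optimal for AoA, and derive a polynomial time approximation scheme (PTAS) (Theorem 4).
- We prove that maximizing AoA under a floor is NP-hard, even when the floor is the optimal MoM value (Theorem 5).
- We solve AoA exactly in quasi-polynomial time for every fixed $k$ (Theorem 8). Hence NP-hardness requires growing groups, unless all of NP has quasi-polynomial algorithms.

| | No floor [17] | Floor, $k$ fixed | Floor, $k$ part of the input |
|---|---|---|---|
| **AoM** | Homophily | Greedy, $O(n\log n)$ | Greedy, $O(n\log n)$ |
| **AoA** | Homophily | Quasi-polynomial | NP-hard, has a PTAS |

*Table 1: Summary of results. The fourth objective of [17], the minimum of averages, is NP-hard without any floor.*

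## 2 Related Work

The optimality of sorted matchings under complementarity is classical [2], and Hwang and Rothblum [13] treat consecutive and nested optimal partitions at length. Çela, Deineko and Woeginger [4] study quadratic assignment with a product matrix and a block matrix, without forbidden pairs. Kolotilin and Wolitzky [14] obtain mixtures of sorting and pooling in a continuum model, where the mixing is caused by decreasing returns.

The closest work on constrained sorting is that of Nutz and Wang [15]. They couple two distributions on the line subject to $y\ge x$ and show that the rule for matching parentheses is optimal. For $k=2$ our greedy algorithm is essentially their rule applied to a single population, and in that case both of our problems are also instances of weighted matching. Our contribution concerns $k\ge3$. Noncrossing pairings also drive the algorithm of Boerma et al. [3] for a different cost.

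The pairs allowed by a floor form a threshold graph. Partitions into cliques of size $k$ can be found in the larger class of strongly chordal graphs [6], but this only addresses feasibility. The clique partitioning results of [5, 10] minimize special submodular costs and do not cover our objectives.

Our reduction uses three known ideas: the encoding of planar independent set as a spin system [1], even subdivisions [16], and one-queue layouts of subdivided planar graphs [8, 11]. Our separator argument is akin to the treewidth bounds for sparse circle graphs in [12].

## 3 Preliminaries

There are $n=mk$ users with scores $0<s_1\le\dots\le s_n$, where $k\ge2$. Put $c=k-1$. For a group $G$ let $S_G=\sum_{i\in G}s_i$. For a partition $\Pi$ into groups of size $k$ let $Q(\Pi)=\sum_{G}S_G^2$. The objectives of [17] are

$$\mathrm{AoA}=\frac{Q(\Pi)}{mk^2},\qquad \mathrm{AoM}=\frac1m\sum_{G}\min_{i\ne j\in G}s_is_j,\qquad \mathrm{MoM}=\min_G\min_{i\ne j\in G}s_is_j .$$

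Given a floor $\tau>0$, distinct users $i,j$ are *compatible* if $s_is_j\ge\tau$. A partition is *feasible* if all pairs within its groups are compatible.

**Problem Definition:** *Given the scores, $k$ and $\tau$, find a feasible partition that maximizes AoM, or one that maximizes AoA.*

Call a user *weak* if its score is below $\sqrt\tau$, and *strong* otherwise. Two strong users are always compatible and two weak users never are. A weak user of score $w$ is compatible exactly with the users whose score reaches its *threshold* $t=\tau/w$.

**Observation 1 (Counting).** *Consider $r$ thresholds and $cr$ points on the line. The points can be distributed so that each threshold receives $c$ points at or above it if and only if, for every $x$,*
$$\#\{\text{points}\le x\}\le c\cdot\#\{\text{thresholds}\le x\}.$$
*In that case, giving the $i$-th lowest threshold the $i$-th lowest block of $c$ points works.*

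**Observation 2 (Exchange).** *Let $\Pi$ maximize $Q$ among feasible partitions.*

*(a) No feasible regrouping of two groups produces a sum below both of their old sums.*

*(b) If two groups can swap members of values $u<u'$, the other members sum to at least as much in the group holding $u'$ as in the group holding $u$.*

*(c) Every subcollection of groups is optimal for its own users.*

Parts (a) and (b) hold because regrouping preserves the total and the square is strictly convex.

## 4 A Greedy Algorithm for Every Floor

**Algorithm 1: FloorGreedy.** While users remain:

1. Let $j$ be the lowest remaining user compatible with some lower remaining user.
2. Let $i$ be the lowest remaining user compatible with $j$.
3. Remove the group consisting of $i$, its *head*, and the $c$ lowest remaining users from $j$ onwards, its *tail*.

If a step is impossible, report that the floor is infeasible.

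The remaining users below $j$ are pairwise incompatible, so the next value of $j$ lies above the current tail. Thus tails are blocks of consecutive users, and later tails are higher. With a search tree for the remaining users below $j$, the algorithm takes $O(n\log n)$ operations.

**Theorem 3 (Greedy is Optimal for AoM).** *If a feasible partition exists, FloorGreedy returns one that maximizes AoM.*

*Proof.* By induction it suffices to show that some optimal partition contains the first greedy group. Take any optimal partition. The users below $j$ lie in distinct groups.

Suppose first that $j$ is the lowest member of its group. Let $u_1\le\dots\le u_{2k}$ be the scores in the groups of $i$ and $j$, so that $u_1=s_i$ and $u_2=s_j$. All these users are compatible. The second lowest scores of the two groups are $u_3$ and some $u_l$ with $l\le k+2$. Hence their minimums add up to at most
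$$u_1u_3+u_2u_{k+2}\le u_1u_2+u_3u_{k+2}\le u_1u_2+u_{k+1}u_{k+2}.$$
We may therefore regroup these users into the lowest $k$ and the highest $k$.

So assume that the group of $j$ contains a user $h<j$. Then $h\ge i$. Swap its other members for $j+1,\dots,j+k-2$. Its minimum stays $s_hs_j$, and other groups only trade members for higher ones.

Finally, if $h\ne i$, swap $h$ and $i$. The second lowest score $b$ in the group of $i$ is at least $s_j$. Thus the swap is feasible, and it changes the total by $(s_h-s_i)(b-s_j)\ge0$. ∎

Only the $\binom n2$ products matter as floors, so the whole trade-off curve can be computed in polynomial time. For scores $1,\dots,9$ and $k=3$ it is as follows.

| Partition | MoM | $3\cdot$AoM |
|---|---|---|
| 123, 456, 789 | 2 | 78 |
| 134, 256, 789 | 3 | 69 |
| 234, 156, 789 | 5 | 67 |
| 234, 167, 589 | 6 | 52 |
| 245, 367, 189 | 8 | 34 |

The heterophilous partition 345, 267, 189 has values $8$ and $32$, so it is dominated.

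FloorGreedy need not maximize AoA. For scores $1,4,5,6,7,8$ with $k=3$ and $\tau=6$, it returns 456, 178, with $Q=481$. The nested partition 458, 167 has $Q=485$. However, the loss is always small.

**Theorem 4 (Approximation Guarantees for AoA).** *Let $\Gamma$ be the greedy partition and $\Pi$ any feasible partition. Then*

*(a) $\mathrm{AoA}(\Gamma)\ge(1-1/k)^2\,\mathrm{AoA}(\Pi)$;*

*(b) $\mathrm{AoA}(\Gamma)\ge \mathrm{AoA}(\Pi)-s_n^2/m$.*

*Moreover, a feasible $(1-\varepsilon)$-approximation can be found in $n^{O(1/\varepsilon^4)}$ operations, uniformly in $k$.*

*Proof.* **Part (a).** Only members of later groups lie above a tail. So at most $(r-1)k$ users lie above the $r$-th highest tail, and its sum is at least $c/k$ times that of the $r$-th highest homophilous group. The homophilous partition maximizes AoA among all partitions [17], which gives (a).

**Part (b).** Put $s_0=0$ and $\delta_a=s_a-s_{a-1}\ge0$. Then
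$$Q=\sum_{a,b}\delta_a\delta_b\sum_G|G\cap[a,n]|\,|G\cap[b,n]|.$$
For $a\le b$ the inner sum is $k(n-b+1)-\Lambda$, where $\Lambda$ counts pairs $(y,x)$ in a common group with $y<a$ and $x\ge b$. We show that $\Lambda(\Gamma)\le\Lambda(\Pi)+k^2$. This gives $Q(\Pi)-Q(\Gamma)\le k^2s_n^2$, as required.

Two strong users never both remain below the user $j$ of step 1. Consequently:

$(*)$ If $y<y'$ are strong heads in $\Gamma$, the whole group of $y$ lies below $y'$.

Consider the pairs of $\Gamma$ with $y$ strong. At most one tail has members both below $b$ and at or above $b$. By $(*)$, at most one strong head contributes. So there are at most $c^2/4+c$ such pairs.

Now let $A$ be the set of weak users below $a$. In any feasible partition, the number of pairs with $y\in A$ is $c|A|-\mu$, where $\mu$ counts the strong users below $b$ who are grouped with a member of $A$. It suffices to prove $\mu(\Gamma)\ge\mu(\Pi)-c$. We may assume that some strong user lies below $b$.

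Consider the last tail that starts below $b$ and whose head is outside $A$. Let $j$ be its first member, and let $A'$ be the set of members of $A$ compatible with $j$. If there is no such tail, let $j$ be the number of weak users and put $A'=\emptyset$. In both cases
$$\mu(\Pi)\le c|A'|+(b-1-j).$$
By step 2, every member of $A'$ was used in an earlier round, with a tail below $j$. Among the users strictly between $j$ and $b$, at most $c-1$ belong to the chosen tail. At most one is a head, by $(*)$ and the choice of $j$. The others lie in tails with heads in $A$. Hence $\mu(\Gamma)\ge c|A'|+(b-1-j)-c$.

**The scheme.** If $k\ge2/\varepsilon$, use (a). Otherwise put $h=\lceil k^2/\varepsilon\rceil$. Enumerate the groups containing the $\min(h,n)$ highest users, and run FloorGreedy on the rest. For the correct guess, let $s$ be the highest remaining score. By (b) we lose at most $k^2s^2$ in $Q$, whereas the optimum is at least $hs^2$. ∎

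## 5 Hardness of the Average of Averages

**Theorem 5 (Hardness of AoA under a Floor).** *With $k$ part of the input and integer scores given in binary, maximizing AoA among feasible partitions is NP-hard. This holds even when $\tau$ is the optimal MoM value.*

The reduction builds small configurations that can be grouped in two almost equally good ways. Each choice determines which weak users are passed on to higher groups. Nested groups let these choices interact along the edges of a planar graph.

### 5.1 A Problem on the Line

In the *line problem* we are given distinct rational thresholds and $c$ times as many rational points. A group consists of a threshold $t$ and $c$ points at or above $t$. Its sum is the sum of its points minus $t$. We seek a partition into groups maximizing $Q$, the sum of the squared group sums. Observations 1 and 2 apply, with a threshold $t$ having value $-t$.

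A solvable instance reduces to our problem as follows. Scale and translate so that all coordinates are integers in $[1,Z]$, and put $M=2Z(2Z+1)+1$. Create a user of score $M-2t$ for each threshold, one of score $M+2x+1$ for each point, and $k$ users of score $M$. Let $\tau=M^2$. Then
$$(M-2t)(M+2x+1)\ge M^2\iff x\ge t .$$
The threshold users are weak, so exactly one group has none of them. The users of score $M$ must form that group. Thus the optimal MoM value is exactly $\tau$. Every other group sum is a fixed increasing affine function of the corresponding sum on the line. Since the total is fixed, the same is true of $Q$.

It remains to prove that the line problem is NP-hard on solvable instances.

### 5.2 The Construction

**The graph.** Maximum independent set is NP-hard on planar graphs [9]. Given a planar graph $G_0$, compute a straight-line plane drawing [7] and shear it so that the vertices have distinct heights. Draw a horizontal line through each vertex and one between each two consecutive heights. Subdivide the edges where they meet these lines, and call the result $G$. Number its vertices $1,\dots,N$ line by line, from left to right. Edges join consecutive lines and do not cross. Hence, for edges $uv$ and $u'v'$ with $u<v$ and $u'<v'$,
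$$u<u'\implies v\le v'.\tag{1}$$

On each edge of $G_0$ with an odd number of subdivision vertices, choose one such vertex $v$ and put $p_v=2$. Put $p_v=1$ for all other vertices. Define a graph $G^*$ on the nodes $(v,i)$, $1\le i\le p_v$. Join $(v,2)$ to $(v,1)$ when both exist, and join $(u,p_u)$ to $(v,1)$ for each edge $uv$ of $G$ with $u<v$.

Then $G^*$ subdivides each edge of $G_0$ an even number of times. Subdividing an edge twice raises the independence number by exactly one [16]. So it suffices to determine the independence number of $G^*$.

**Scales.** Put $c=N+2$. The notation $O^*(\cdot)$ hides factors polynomial in $N$ that do not depend on a parameter $K$. We take $K$ to be a sufficiently large fixed power of $c$, and put
$$\beta_v=K^{3(N+v)},\qquad \alpha_v=K\beta_v,\qquad R_v=K^2\beta_v .$$
Note that $\beta_{v+1}=KR_v$ and $\alpha_v^2=\beta_vR_v\ge R_N$.

**Sites.** Each vertex $v$ gets a *site*. Let $v$ have $q_v$ smaller and $o_v$ larger neighbours in $G$. We drop the subscript $v$ when it is clear, and write $X_i=-i(c-1)R-c\beta$. From left to right, the site contains the following.

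1. An *anchor*, which is a threshold at $X_{p+1}$.
2. For $i=p,\dots,1$, a stub followed by a switch.
   - The *stub* consists of $c-1$ points at a position $d_{v,i}=X_i-R+O^*(\alpha)$, fixed in Claim 6.
   - The *switch* $(v,i)$ has one *low* point at $X_i$ and $c$ *high* points at $X_i+\alpha$. It has thresholds $\theta_j=X_i+j$ for $0\le j<r$, and $\theta_r=\theta_{r-1}+2\beta$. Here $r=o+1$ for the *first* switch $(v,p)$, and $r=1$ otherwise.
3. A *last stub* of $c-1$ points at $-\beta$.
4. A *reader*, consisting of the points $R,R+1,\dots,R+qc$.

Items 1–3 lie in $[-3cR,-\beta]$. All smaller sites lie within distance $3c\beta/K$ of $0$, between the last stub and the reader. The site has $2p+1+o$ thresholds and $c(2p+1+q)$ points, so the totals match.

**Standard solutions.** Each assignment $\sigma$ of a bit to every switch defines a feasible solution with the following groups.

- *Local groups.* A switch with bit $0$ groups $\theta_0$ with its low point and $c-1$ high points. A switch with bit $1$ groups $\theta_r$ with its $c$ high points.
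- *Stub groups.* The first stub of a site takes the anchor. Any other stub takes the threshold $\theta_{r-b}$ of the preceding switch, where $b$ is that switch's bit. The last stub is completed by the point $R+qc\,\sigma_{v,1}$. Any other stub is completed by the leftover point of the following switch.
- *Edge groups.* Let $uv$ be an edge with $u<v$. Suppose that $v$ is the $j$-th largest neighbour of $u$, and $u$ is the $l$-th smallest neighbour of $v$. The group takes the threshold $\theta_{j-b}$ of the switch $(u,p_u)$, where $b=\sigma_{u,p_u}$. Its points are the $l$-th lowest block of $c$ points remaining in the reader of $v$.

Let $F(\sigma)$ be the value of $Q$ for this solution.

**Claim 6.** *The positions $d_{v,i}$ can be chosen in polynomial time so that*
$$F(\sigma)=F(0)+\sum_{a\in V(G^*)}\sigma_a-\sum_{ab\in E(G^*)}J_{ab}\,\sigma_a\sigma_b,\qquad J_{ab}\ge1 .$$

*Proof.* Only two kinds of group depend on more than one bit. The group of an edge $uv$ has sum $\text{const}+\sigma_{u,p_u}-c\,\sigma_{v,1}$. When $p_v=2$, the middle stub group has sum $\text{const}+2\beta\sigma_{v,2}-\alpha\sigma_{v,1}$. Squaring gives the quadratic terms, with $J=2c$ or $J=4\alpha\beta$.

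For the linear terms, treat $(v,1)$ before $(v,2)$. Starting from $\sigma=0$, flip the bit of $(v,i)$. Let $S$ and $S'$ be the initial sums of its local group and of the preceding stub group. The flip raises $S$ by $\alpha-O^*(\beta)$ and lowers $S'$ by $\alpha$. The following stub group has sum $O^*(R)$ and changes by $O^*(\beta)$. Edge groups have sums $O^*(R_N)$ and change by $O^*(1)$. So $F$ changes by
$$2\alpha(S-S'+\alpha)+E,\qquad E=O^*(\beta R+R_N)=O^*(\alpha^2),$$
where $E$ does not depend on $d_{v,i}$. Also
$$S'-S=(c-1)(d_{v,i}-X_i+R)+O^*(\alpha),$$
with an error term independent of $d_{v,i}$. Setting the change equal to $1$ is a linear equation for $d_{v,i}$. Its solution is $X_i-R+O^*(\alpha)$ and has polynomial bit length. ∎

Clearing one of two adjacent nonzero bits never decreases $F$. Hence $\max_\sigma F(\sigma)-F(0)$ is the independence number of $G^*$. The next claim completes the proof of Theorem 5.

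### 5.3 Optimal Solutions are Standard

**Claim 7.** *Every optimal solution is standard, up to exchanging equal points.*

*Proof.* Fix an optimal solution. A *reader group* is a group whose points all come from one reader. We prove the following for $v=N,\dots,1$.

- Each stub of site $v$ is grouped with the anchor or a threshold of the preceding switch, and with one point of the following switch or, for the last stub, of the reader.
- The other points of each switch form a local group with one of its thresholds.
- The other reader points form $q$ reader groups with thresholds from smaller sites.
- The other thresholds of the site lie in its first switch and belong to reader groups of larger sites.

Assume this for all larger sites and delete their groups. What remains is an optimal solution of a *residual* instance. This instance has all points of the sites $u\le v$, and those thresholds of these sites that were not taken by larger readers.

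**Step 1: the residual instance has the anchor of $v$ and exactly two thresholds of each of its switches.** By Observation 1, it has the anchor, at least two thresholds of the first switch, and at least $2p$ switch thresholds of site $v$ in total. Suppose that the first switch retains three or more, and let $t$ be the highest.

The residual instance has $\sum_{u\le v}(2p_u+1+q_u)$ thresholds, and $\sum_{u\le v}q_u\le\sum_{u<v}o_u$. So some threshold to the right of the first switch was taken by a larger reader. Let $t'$ be the lowest one.

Replacing $t$ by $t'$ keeps the residual instance solvable. Only $x\in[t,t')$ needs checking in Observation 1. To count the points up to $x$, group them as in a standard solution. The first two stub groups and the first local group are paid for by the anchor and two thresholds below $t$. Every other group involved has its threshold beyond the first switch and at most $x$, so that threshold is present.

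Now give $t$ to the reader group that held $t'$. Its sum is at least $K^3R$ and rises by $t'-t\ge R$, so its square rises by at least $K^3R^2$. The entire residual solution was worth $O^*(R^2)$. This contradicts optimality.

**Step 2: stubs and switches.** Process the switches of site $v$ from left to right. On reaching a stub, exactly one threshold to its left is not in a group already identified. So the stub is grouped with that threshold and one further point $z$. Let the following switch be at $X=X_i$. Without $z$, the stub group has sum
$$(c-1)(X-R)-X_{i+1}+O^*(\alpha)=(c-2)X+O^*(\alpha).$$
Since $c\ge3$, every point beyond the switch is at least $X+R-O^*(\alpha)$.

Suppose that $z$ is not a point of the switch. Then its $c+1$ points lie in the groups of its two thresholds. One of these groups contains both a switch point $a$ and a point beyond the switch. Without $a$, its sum is at least $(c-2)X+R-O^*(\alpha)$. Swapping $a$ and $z>a$ is feasible, which contradicts Observation 2(b).

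So the two groups of the switch share its other $c$ points. If neither contains them all, both have sum at least $(c-1)X+R-O^*(\alpha)$. We can then give these $c$ points to the lower threshold and the remaining points to the higher one. This produces a sum $(c-1)X+O^*(\alpha)$, contradicting Observation 2(a). Hence one group is local, and exactly one threshold passes to the next stub.

**Step 3: the reader.** The last stub is likewise grouped with the leftover threshold and one point $z$. Its sum is $(c-1)R+z+O^*(\beta)$. Every other unidentified group has a threshold from a smaller site. If it contains $j$ points of the reader of $v$, its sum is $jR+O^*(\beta)$. So these groups and the last stub group together contribute $IR^2+O^*(\beta R)$ for an integer $I$.

If $z$ is not in this reader, then
$$I\le(c-1)^2+qc^2+1<(q+1)c^2 .$$
If it is, then $I\le(q+1)c^2$, with equality exactly when the other reader points form $q$ reader groups. It suffices to show that equality can be attained.

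Let $t$ be a residual threshold of a smaller site. Among the smaller sites, let $P$ count the points strictly below $t$, and let $T$ count the residual thresholds strictly below $t$. The current solution shows that $P-1\le cT$. Each site lying between $v$ and the site of $t$ contributes $-1$ to $P$ modulo $c$. The site of $t$ contributes $0$ or $-1$. As $c>N$, we get $P\not\equiv1\pmod c$, and therefore $P\le cT$.

We may thus give the last stub a reader point and distribute the remaining points in sorted order, by Observation 1. This attains equality and completes the induction.

**Step 4: the exact assignment.** Any two reader groups can swap thresholds, since thresholds are negative and reader points are positive. By Observation 2(b), larger readers hold lower thresholds. So the pairs (site of the threshold, site of the reader) satisfy (1). A multiset of pairs satisfying (1) is determined by its two marginals, which here are $(o_u)$ and $(q_v)$. Hence these pairs are exactly the edges of $G$.

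Give a switch the bit $0$ if its local group contains the low point, and the bit $1$ otherwise. In the first case the local group must hold $\theta_0$. Apart from this, the groups holding thresholds of the switch can exchange them freely. Their point sums increase in the following order: the local group, the following stub group, and then the reader groups by site. By Observation 2(b), they receive the available thresholds in decreasing order. This is the standard assignment.

Finally, consider the reader of $v$. The last stub group has sum $cR+(2\sigma_{v,1}-1)\beta+O^*(1)$. The group of the edge $uv$ has sum $cR+\rho_u+O^*(1)$, where $R_u\le\rho_u\le3cR_u\le3c\beta/K$. So the edge groups are ordered by $u$, and the stub group comes first or last according as $\sigma_{v,1}$ is $0$ or $1$. These groups can swap reader points freely. By Observation 2(a), smaller sums receive lower points. This too is the standard assignment. ∎

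## 6 An Exact Algorithm for Small Groups

Step 3 above needed the group size to exceed the number of nested sites. We now show that some such growth is necessary.

**Theorem 8 (Quasi-polynomial Solvability for Fixed $k$).** *For integer scores at most $U$, where $U\ge4$, a feasible partition maximizing AoA can be found in time*
$$n^{O(k^2\log n\,(\log n+\log\log U))}\cdot\mathrm{poly}(\log U).$$
*For fixed $k$ this is $2^{O(\log^3L)}$, where $L$ is the input length.*

*Proof.* We first make the scores distinct. With $Z=4n^4U$, replace $s_i$ by $Zs_i+i$ and $\tau$ by $Z^2\lceil\tau\rceil$. Each product, and each value of $Q$, becomes $Z^2$ times its old value plus a number in $[0,Z^2)$. So compatibility is unchanged, and new optima are also old optima. Let $U'$ be the new largest score. From now on we identify users with their scores.

Fix an optimal partition. The *body* of a group $A$ is its set of strong members, and $\min A$, $\max A$ refer to the body. If $A$ has a weak member, denote it by $w_A$ and its threshold by $t_A$. Thresholds exceed $\sqrt\tau$, so
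$$|w_A-w_B|=\frac{\tau\,|t_A-t_B|}{t_At_B}\le|t_A-t_B|.\tag{2}$$

In the *folded order*, strong users are placed at their scores and weak users at their thresholds, with weak users first in case of a tie. The *arc* of a group $A$ with a weak member is the interval of this order from $w_A$ to $\min A$, inclusive. A set *cuts* another if it contains some but not all of its members.

**Claim 9.** *Let $A$ and $B$ be distinct groups.*

*(i) If $S_A\le S_B$, then every strong $b\in B$ either exceeds $\max A$, or lies below the threshold of a weak member of $A$.*

*(ii) If the body of $B$ has members on both sides of a strong member of $A$, then $S_A<S_B$, the group $A$ has a weak member, and the body of $B$ avoids $[t_A,\max A]$. We then say that $A$ is nested in $B$. In particular, the bodies form a noncrossing partition.*

*(iii) Any two arcs are disjoint, or one contains the other.*

*Proof.* If (i) failed, swapping $b$ with $\max A$ would contradict Observation 2(a). For (ii), applying (i) with the roles reversed rules out $S_B\le S_A$, and then (i) gives the rest. For (iii), suppose that $t_A<t_B\le\min A<\min B$. Then (i) forces $S_A<S_B$. Swapping the weak members is feasible and lowers $S_A$, a contradiction. ∎

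The key fact is that an arc can leave only a few nested groups.

**Claim 10.** *Every arc cuts at most $D=O(\log n+k\log\log U')$ bodies.*

*Proof.* Suppose that the arc of $C$ cuts the body of $B\ne C$. Then $B$ has a strong member in $[t_C,\min C)$. Applying Claim 9(i) twice gives
$$S_B<S_C\qquad\text{and}\qquad\min B<t_C\le\max B<\min C .$$
So these groups form a nested chain. Discard the outermost, and call the rest $B_1,\dots,B_d$ from the outside in. Write $w_i,t_i,S_i$ for their weak members, thresholds and sums. Put $\ell_i=\max B_i-t_i$, so that $1\le\ell_i\le U'$. We may assume $d\ge3$. We make three exchanges.

*First exchange.* Regroup $B_i$ and $B_{i+1}$ by giving $w_i$ the lowest $c$ of their strong members and $w_{i+1}$ the highest $c$. This is feasible. The first new group arises from $B_{i+1}$ by replacing $w_{i+1}$ with $w_i$, and replacing one or more of its highest members with users below $t_{i+1}$. Its sum is therefore at most $S_{i+1}+w_i-w_{i+1}-\ell_{i+1}$. By Observation 2(a) and (2),
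$$w_i-w_{i+1}\ge\ell_{i+1},\qquad \ell_i\ge\ell_{i+1}+(t_{i+1}-t_i)\ge2\ell_{i+1}.\tag{3}$$

*Second exchange.* Swapping $\max B_1$ with $\min B_2$ is feasible. So $S_1-S_2\ge\max B_1-\min B_2\ge\ell_3$, and hence
$$S_C-S_i\ge\ell_3\qquad(i\ge2).\tag{4}$$

*Third exchange.* Let $2\le i\le d-c$ and $j=i+c-1$. Let $\mathcal G$ consist of $B_i$ and all groups nested in it. Give $w_j$ to $C$, which is feasible because $t_j<t_C$, and give $w_C$ to $\mathcal G$.

The users of $\mathcal G$ can still be grouped feasibly. Indeed, for $x\in[t_j,t_C)$, each of the $c$ groups $B_i,\dots,B_j$ had a threshold at most $x$ and a member above $x$. So the inequality of Observation 1 had slack at least $c$, which pays for the moved threshold.

The sum of $C$ rises by $w_j-w_C\ge w_j-w_{j+1}\ge\ell_{i+c}$. Since the total is fixed, we may measure the change in $Q$ after subtracting $S_i$ from every group sum. By (4), the group $C$ gains at least $2\ell_3\ell_{i+c}$. By (2), every old sum in $\mathcal G$ was within $k\ell_i$ of $S_i$, so $\mathcal G$ loses at most $mk^2\ell_i^2$. Optimality gives
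$$\ell_3\,\ell_{i+c}\le n^2\ell_i^2 .$$

Put $z_i=n^2\ell_i/\ell_3$. We have shown that $z_{i+c}\le z_i^2$. By (3), $z_i\le1/2$ once $i\ge4+2\log_2n$. Since $z_i\ge1/U'$ throughout, at most $\log_2\log_2U'$ squarings can follow. Thus $d=O(\log n+c\log\log U')$. ∎

By Observation 2(c), Claims 9 and 10 apply, with the same $D$, to every subcollection of the groups.

**Claim 11.** *Let $X$ be a union of groups with $\nu=|X|\ge20$. Some interval $I$ of the folded order on $X$ has $\nu/10\le|I|\le3\nu/4$ and cuts at most $3D+2$ groups.*

*Proof.* Among $X$ and its arcs, let $J$ be an inclusion-minimal one with more than $\nu/4$ users. Partition $J$ into *blocks*, namely the nonempty intersections of bodies with $J$ and the single weak users. This partition is noncrossing. A *gap* is the set of users strictly between two consecutive members of a block.

Put $h=\lceil\nu/10\rceil$. Among $J$ and the gaps, let $J'$ be a minimal one with at least $h$ users. It is a union of blocks, and the gaps of these blocks have fewer than $h$ users each. The user just after a maximal such gap lies in none of them. So some user in positions $h,\dots,2h-1$ of $J'$ lies in none of them. The prefix $I_0$ of $J'$ ending at this user cuts at most one block. By Claim 10 applied to $J$, it cuts at most $D+1$ bodies.

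Let $I$ be the union of $I_0$ and all arcs properly contained in $J$ that meet $I_0$. By Claim 9(iii), it is the union of $I_0$ and at most two arcs, each with at most $\nu/4$ users. So $h\le|I|\le2h-1+\nu/2\le3\nu/4$, and $I$ cuts at most $3D+1$ bodies.

If $I$ cuts a group but not its body, then the arc of that group has exactly one end in $I$. This is impossible for arcs properly inside $J$, disjoint from $J$, or properly containing $J$. So the arc is $J$ itself, which accounts for at most one more group. ∎

The algorithm is now a recursion on sets $X$ of users. If $|X|<20$, use exhaustive search. Otherwise, try every interval $I$ of the size stated in Claim 11 and every choice of at most $3D+2$ disjoint feasible groups. Remove these groups, solve the remaining users inside and outside $I$ separately, and keep the best feasible outcome.

By Claim 11, one of the choices yields an optimum. There are $n^{O(kD)}$ choices per call, and each subproblem has at most $0.9|X|$ users. The total number of calls is $n^{O(kD\log n)}$, which gives the stated bound. ∎

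## 7 Conclusions

We studied the partitions that lie between homophily and heterophily when every pair must reach a floor of happiness. For AoM, a single greedy rule traces the whole trade-off. For AoA, optimal groups can nest inside one another. This makes the problem NP-hard, although it has a PTAS and, for fixed $k$, an exact quasi-polynomial algorithm.

Two questions remain open. We do not know whether AoA under a floor can be maximized in polynomial time for any fixed $k\ge3$. Also, our reduction uses exponentially large scores, so it does not rule out a pseudo-polynomial algorithm or a fully polynomial approximation scheme.
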